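# Exact Topology Learning in a Network of Cyclostationary Processes from One or Two Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for passive topology learning usually require sensors at most nodes. This article shows that periodic variation of the noise intensities removes this requirement. If the nodes have dynamics of order at least two, the correlation function of a single sensor determines any network that is observable from it. The number of nodes, every directed edge and the node dynamics are recovered, as are the weights up to the units of the hidden states. For first-order nodes, recovery is generically possible if and only if every hidden node has two disjoint paths to the sensors. Thus any two sensors generically determine a 2-connected Resistor-Capacitor (RC) network of any size. The intensities are unknown and need only satisfy an excitation condition. The noise may be Gaussian, and arbitrary stationary disturbances may be present. An extension to colored inputs and a reconstruction algorithm are also given.

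## I. INTRODUCTION

Power grids, buildings and rotating machines are networks of dynamical systems whose disturbances often follow a cycle. Their interconnections may be unknown, deliberate perturbation may be impossible, and sensors are few. It is therefore of interest to know how much of a network can be learned by listening to a small part of it.

When every node is measured, Wiener filtering recovers the moral graph of a network with stationary inputs [1], and the spurious links can be removed in physical flow networks [2]. Doddi, Talukdar, Deka and Salapaka [3] treat cyclostationary inputs by lifting them to vector stationary processes and pruning the moral graph with a semi-definiteness test. Hidden nodes have required much stronger assumptions. The sequel [4] treats bidirected trees whose hidden nodes are several hops apart. The method of [5] relies on a sparse plus low-rank decomposition. In [6], parts of a vector autoregression are identified when the hidden components are no more numerous than the observed ones. The recent work [7] reconstructs consensus networks with a minority of hidden leaders that have short memory.

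Variation in time is known to help in source separation [8], including separation of cyclostationary sources [9]. It also helps in static acyclic causal models with latent variables [10]. For instantaneous mixtures with more sources than sensors, one can search for the rank-one matrices in a space of covariances [11]. The number of sources is then limited by a quadratic function of the number of sensors.

In this article, we take the rank-one idea to the cyclic spectra of a dynamical network. The relevant space is a vector space over the field of rational functions of the cyclic frequency. We classify its rank-one elements, with no limit on the number of sources (Theorem 3.1). This gives exact recovery of the whole network (Theorem 3.2) and a necessary and sufficient rule for sensor placement (Theorem 3.3). The hidden part may be arbitrarily large, dense and loopy. We know of no earlier result that recovers such networks from the second-order statistics of a bounded number of passive sensors. As in [3], the guarantees concern exact statistics.

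Section II introduces the model. Section III contains the theorems and the algorithm. Section IV works out examples, and Section V concludes.

**Notation:**

- $A'$ : transpose of $A$, without conjugation
- $e_k$ : the $k$-th coordinate vector
- $[f]$ : the matrix $f(s)f(\sigma)'$, for a rational vector function $f$ and independent variables $s,\sigma$
- $\mathbb K$ : the field of complex rational functions of $\lambda:=s+\sigma$
- $f\parallel g$ : the nonzero rational vectors $f,g$ are *parallel*, that is, $f=\phi g$ for a scalar rational function $\phi$

Linear independence is over $\mathbb C$ unless another field is named.

## II. LINEAR DYNAMICAL SYSTEM WITH MODULATED INPUTS AND HIDDEN NODES

### A. Partially Observed Network of Cyclostationary Processes

Take the continuous-time model of [3], [4], and divide each equation by its leading coefficient:

$$S_i\Big(\frac d{dt}\Big)x_i=\sum_{j\ne i}b_{ij}x_j+p_i,\qquad i=1,\dots,m. \tag{1}$$

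Here $S_i$ is a real monic polynomial of degree $l_i\ge1$, the *order* of node $i$. Diffusive terms $-b_{ij}x_i$ are included in $S_i$. The weights are real, and the graph has an edge $j\to i$ when $b_{ij}\neq0$. With $b_{ii}=0$, put

$$M(s):=\operatorname{diag}(S_i(s))-(b_{ij}),\qquad \chi:=\det M,\qquad N:=\textstyle\sum_i l_i=\deg\chi .$$

All networks are stable, meaning that the roots of $\chi$ have negative real parts. The inputs and measurements are

$$p_i(t)=\sqrt{q_i(t)}\,w_i(t),\qquad y(t)=Cx(t)+\eta(t). \tag{2}$$

The $w_i$ are mutually uncorrelated unit white noises. The *intensities* $q_i\ge0$ are unknown, bounded, measurable and $T$-periodic. The matrix $C$ consists of $n$ distinct rows of the identity. It selects the *sensors*, and the other nodes are *hidden*.

The disturbance $\eta$ is any zero-mean wide sense stationary process uncorrelated with the $w_i$. It covers measurement noise and the effect of further stationary inputs, which may be colored and correlated across nodes.

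The cyclic part of (2) is more special than in [3]. Some restriction is unavoidable, because a single node with an arbitrary cyclostationary input can explain the data of any one sensor. Section III-E relaxes whiteness.

Two networks are *equivalent* if, after relabeling the nodes, $\tilde C=C$ and $\tilde M=D^{-1}MD$, where $D$ is real, diagonal, invertible and $CD=C$. This is a change in the units of the hidden states, which no measurement can detect. It preserves the directed graph and every $S_i$.

### B. Cyclic Spectra

Let $G:=CM^{-1}$. Its $k$-th column $g_k$ is the *response* of node $k$. Let $\lambda_r:=2\pi\mathrm i r/T$ and $\hat q_k(r):=\frac1T\int_0^Tq_k(t)e^{-\lambda_rt}dt$. For integers $r\ne0$ and imaginary $s$, the *cyclic spectra* of $y$ are

$$\Phi_r(s):=\int_{\mathbb R}\Big(\frac1T\int_0^T\mathbb E[y(t+\tau)y(t)']e^{-\lambda_rt}dt\Big)e^{-s\tau}d\tau .$$

**Lemma 2.1.** For $r\ne0$,

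$$\Phi_r(s)=\sum_{k=1}^m\hat q_k(r)\,g_k(s)\,g_k(\lambda_r-s)'. \tag{3}$$

*Proof.* See the Appendix. ∎

The intensities are *exciting of order $L$* if the only complex polynomials $a_1,\dots,a_m$ of degree less than $L$ with

$$\sum_k a_k(\lambda_r)\hat q_k(r)=0\quad\text{for all } r\ne0 \tag{4}$$

are the zero polynomials. This is the usual persistency of excitation, applied to the unknown variances.

**Remark 1.** The condition holds for almost every value of $\hat q(1),\dots,\hat q(mL)$. Indeed, the determinant of the first $mL$ equations in (4) is a polynomial in these values. It is nonzero when each node has its own block of $L$ harmonics, since the matrix then splits into Vandermonde blocks.

Piecewise constant intensities are exciting of every order if each has a jump at a time when no other jumps. For (4) says that the distribution $\sum_ka_k(d/dt)q_k$ is constant, and near such a jump of $q_k$ this forces $a_k=0$.

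### C. From Responses to the Network

The identity $GM=C$ reads

$$S_kg_k-\sum_{i\ne k}b_{ik}g_i=Ce_k . \tag{5}$$

The network is *observable* if $M(\rho)x=0$ and $Cx=0$ imply $x=0$, for every $\rho\in\mathbb C$. This is the Hautus test for the standard $N$-state form of (1).

Let $\mathcal X$ be the space of strictly proper functions of the form $G\xi$, where $\xi$ is a polynomial vector.

**Lemma 2.2.** The $N$ functions $s^ag_k$, $0\le a<l_k$, span $\mathcal X$. If the network is observable, they are linearly independent.

*Proof.* With $S=\operatorname{diag}(S_i)$ and $B=(b_{ij})$, we have $M^{-1}=(I-S^{-1}B)^{-1}S^{-1}$. Hence column $k$ of $M^{-1}$ is $O(s^{-l_k})$, and the listed functions are strictly proper. Repeated use of (5) reduces any $G\xi$ to a combination of them plus a polynomial vector. The polynomial vanishes if $G\xi$ is strictly proper.

Now let $G\xi=0$ with $\deg\xi_k<l_k$. Then $x=M^{-1}\xi$ is strictly proper, $Mx$ is polynomial and $Cx=0$. At a pole $\rho$ of $x$, the leading Laurent coefficient would be annihilated by both $M(\rho)$ and $C$. Observability excludes this. So $x=0$ and $\xi=0$. ∎

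The next lemma is a version of the known fact that an observable network is determined when every node can be excited (compare [12], [13]).

**Lemma 2.3.** Let $(M,C)$ be observable. Suppose that a network with $m$ nodes and total order $\tilde N\le N$ has responses $\tilde g_k=d_kg_k$, with nonzero constants $d_k$. Then the two networks are equivalent.

*Proof.* The $d_k$ are real, since the responses are. Put $D=\operatorname{diag}(d_k)$ and $\bar M=D\tilde MD^{-1}$. Then $G\bar M=\tilde CD^{-1}$ is constant. If $\tilde l_k<l_k$, column $k$ of $G\bar M$ is also strictly proper, hence zero. This contradicts Lemma 2.2. Since $\tilde N\le N$, we get $\tilde l_k=l_k$ for all $k$.

Now $G(\bar M-M)=\tilde CD^{-1}-C$. The columns on the left are combinations of the functions in Lemma 2.2, and the right side is constant. Therefore $\bar M=M$ and $\tilde C=CD$. Both $C$ and $\tilde C$ are selection matrices, so $\tilde C=C=CD$. ∎

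It remains to extract the responses from (3), where all the coefficients $\hat q_k(r)$ are unknown.

## III. LEARNING THE STRUCTURE FROM SENSOR DATA

### A. Reconstruction of the Response Space

For a family $h=(h_1,\dots,h_m)$ of rational $n$-vectors, define

$$\mathcal W(h):=\Big\{\sum_k\mu_k(s+\sigma)\,h_k(s)h_k(\sigma)'\ :\ \mu_k\text{ rational}\Big\}=\operatorname{span}_{\mathbb K}\{[h_k]\}.$$

By (3), each harmonic supplies one element of $\mathcal W(g)$, restricted to the line $s+\sigma=\lambda_r$. The following lemma passes from these samples to the whole space.

**Lemma 3.1.** Let $h_1,\dots,h_m$ and $\tilde h_1,\dots,\tilde h_{\tilde m}$ be strictly proper, with a common denominator $\Delta$ of degree $d$. Suppose that $\mathcal W(h)\not\subset\mathcal W(\tilde h)$. Then there are polynomials $a_k$ of degree less than $(\tilde m+1)d$, not all zero, with the following property. Whenever complex numbers $\lambda_*,\xi_k,\tilde\xi_j$ satisfy

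$$\sum_k\xi_kh_k(s)h_k(\lambda_*-s)'=\sum_j\tilde\xi_j\tilde h_j(s)\tilde h_j(\lambda_*-s)' \tag{6}$$

identically in $s$, we have $\sum_ka_k(\lambda_*)\xi_k=0$.

*Proof.* Let column $k$ of $\Gamma(\lambda)$ list the coefficients, in powers of $s$, of the entries of $\Delta(s)\Delta(\lambda-s)h_k(s)h_k(\lambda-s)'$. Define $\tilde\Gamma$ in the same way. All entries are polynomials in $\lambda$ of degree less than $d$. Equation (6) says that $\Gamma(\lambda_*)\xi=\tilde\Gamma(\lambda_*)\tilde\xi$.

Choose columns $\tilde\Gamma_J$ that form a basis of the column space of $\tilde\Gamma$ over $\mathbb K$. Some column of $\Gamma$ lies outside this space. So some minor of size $|J|+1$ of $(\tilde\Gamma_J,\ \Gamma\xi)$ is a nonzero linear form $\sum_ka_k(\lambda)\xi_k$, and its coefficients obey the degree bound. The same minor of $(\tilde\Gamma_J,\ \tilde\Gamma\tilde\xi)$ vanishes identically in $\lambda$ and $\tilde\xi$. Evaluate both at $\lambda_*$. ∎

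### B. Separating the Nodes

We now determine the rank-one elements of $\mathcal W(h)$, by holding $s$ fixed and letting $\sigma\to\infty$. Limits are pointwise in $s$, away from poles. A finite-dimensional space of functions is closed under such limits.

**Lemma 3.2.** Let $h_1,\dots,h_m$ be linearly independent, with span $V$. Let $\mu_k,\psi_k$ be scalar rational functions.

(a) If the products $\mu_k\psi_k$ are not all zero, then for some integer $d$,
$$\sigma^{-d}\sum_k\mu_k(s+\sigma)\psi_k(\sigma)h_k(s)$$
tends to a nonzero element of $V$. In particular, the sum is not zero. Moreover, $\dim_{\mathbb K}\mathcal W(h)=m$.

(b) Suppose that the $2m$ functions $h_k,\,sh_k$ are linearly independent. If the columns of $F=\sum_k\mu_k(s+\sigma)[h_k]$, as functions of $s$, lie in $V$ for all large $\sigma$, then every $\mu_k$ is constant.

*Proof.* (a) Each nonzero product satisfies $\mu_k(s+\sigma)\psi_k(\sigma)=\sigma^{d_k}(c_k+o(1))$, where $c_k\ne0$ does not depend on $s$. With $d=\max d_k$, the limit is $\sum_{d_k=d}c_kh_k\neq0$. For the dimension, multiply a relation among the $[h_k]$ on the right by a constant vector $\alpha$ for which every $h_k'\alpha\ne0$.

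(b) The columns of $\sum_k\mu_k(\sigma)[h_k]$ lie in $V$. Hence so do those of

$$\sum_k\big(\mu_k(s+\sigma)-\mu_k(\sigma)\big)h_k(s)h_k(\sigma)'. \tag{7}$$

If $\mu_k$ is not constant, then $\mu_k(s+\sigma)-\mu_k(\sigma)=\frac{d\mu_k}{d\sigma}(\sigma)\,(s+O(1/\sigma))$. The $k$-th term of (7) is then $\sigma^{d_k}(sh_k(s)\zeta_k'+o(1))$, for an integer $d_k$ and a constant vector $\zeta_k\neq0$.

Suppose that such terms exist, and let $d$ be the largest of their exponents. Dividing (7) by $\sigma^d$ and taking the limit shows that the columns of $\sum_{d_k=d}sh_k(s)\zeta_k'$ lie in $V$. This contradicts the assumed independence. ∎

**Theorem 3.1.** Let $h_1,\dots,h_m$ be linearly independent rational vectors. Suppose that, for every set $K$ of two or more indices with mutually parallel $h_k$, the functions $h_k,\,sh_k$ $(k\in K)$ are linearly independent. If $f$ is a nonzero rational vector and $[f]\in\mathcal W(h)$, then $f$ is a constant multiple of one $h_k$.

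*Proof.* Write

$$f(s)f(\sigma)'=\sum_{k\in K}\mu_k(s+\sigma)h_k(s)h_k(\sigma)',\qquad \mu_k\ne0\text{ for }k\in K. \tag{8}$$

Let $\nu$ be any rational vector with $f'\nu=0$, and multiply (8) on the right by $\nu(\sigma)$. The left side vanishes. By Lemma 3.2(a), $h_k'\nu=0$ for all $k\in K$. As this holds for every such $\nu$, each $h_k$ with $k\in K$ is parallel to $f$.

Next multiply (8) by a constant vector $\alpha$ with $h_k'\alpha\ne0$ for all $k\in K$. For each $\sigma$, the left side is a constant multiple of $f(s)$. Lemma 3.2(a) therefore gives $f=\sum_{k\in K}v_kh_k$ with constants $v_k$.

Suppose that $|K|\ge2$. Lemma 3.2(b), applied to the family indexed by $K$, shows that the $\mu_k$ are constant. The products $h_j(s)h_k(\sigma)'$ are linearly independent, so (8) gives $vv'=\operatorname{diag}(\mu_k)$. The left side has rank one and the right side has rank $|K|$, a contradiction. Hence $|K|=1$. ∎

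### C. Exact Reconstruction of the Network

The hypotheses on the network are:

- **(A1)** The network is observable.
- **(A2)** The response of a first-order node is not parallel to the response of any other node.

Condition (A2) is vacuous when all orders are at least two.

**Theorem 3.2.** Consider a network that satisfies (A1) and (A2), with intensities exciting of order $4N^2$. Suppose that another system of the form (1), (2), with $\tilde m$ nodes and total order $\tilde N$, has the same cyclic spectra. No further assumption is made on that system. Then:

1. $\tilde N\ge N$.
2. If $\tilde N=N$, then $\tilde m\ge m$.
3. If $\tilde N=N$ and $\tilde m=m$, the two networks are equivalent.

In particular, two systems that both satisfy the hypotheses and have the same cyclic spectra have equivalent networks.

*Proof.* Assume $\tilde N\le N$. The common denominator $\chi\tilde\chi$ has degree $d\le2N$, and $(\tilde m+1)d\le4N^2$. By Lemma 2.1, Lemma 3.1 and excitation,

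$$\mathcal W(g)\subset\mathcal W(\tilde g). \tag{9}$$

Thus $[g_k]=\sum_j\mu_j(s+\sigma)[\tilde g_j]$ for suitable $\mu_j$. Expand both sides in decreasing powers of $\sigma$. The coefficients of $\mu_j(s+\sigma)$ are polynomials in $s$. Comparing a nonzero coefficient shows that $g_k$ is a combination of the $\tilde g_j$ with polynomial coefficients. Hence $\mathcal X\subset\tilde{\mathcal X}$, and Lemma 2.2 gives $N\le\tilde N$. This proves 1.

Lemmas 2.2 and 3.2(a) give $m=\dim\mathcal W(g)\le\tilde m$, which proves 2.

If $\tilde m=m$, then the $[\tilde g_j]$ form a basis of $\mathcal W(g)$. By (A2), two or more mutually parallel responses all belong to nodes of order at least two. So Lemma 2.2 supplies the hypotheses of Theorem 3.1. Each $\tilde g_j$ is therefore a nonzero constant multiple of some $g_k$. Different $j$ give different $k$, because the $[\tilde g_j]$ are independent. Lemma 2.3 proves 3. ∎

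**Remark 2.** For nodes of order at least two, there are no exceptional parameter values beyond those that destroy observability. Observability is also necessary for conclusions 1–3 to hold for first-order networks in the generic sense described next.

### D. Sensor Placement

Fix a directed graph, its sensors and its node orders. The stable networks with this graph form a nonempty open set of parameters, and "almost every" refers to Lebesgue measure on this set. Consider two conditions on the graph:

- **(P1)** Every node has a directed path to a sensor.
- **(P2)** Every hidden node has two directed paths to sensors that share no node except the first.

**Theorem 3.3.** Let all nodes have order $l$. Let (P) denote (P1) if $l\ge2$, and (P2) if $l=1$.

1. If (P) holds, almost every network satisfies (A1) and (A2), and so is determined as in Theorem 3.2.
2. If (P) fails, then for almost every network and all smooth positive intensities, an inequivalent network with the same $m$, $l$ and sensors, driven by suitable smooth positive intensities, has the same output correlation function.

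*Proof of 1.* The argument uses the standard links between paths and generic rank [14], [15]. Observability (by Kalman's test) and non-parallelism each fail on an algebraic set of parameters. So it suffices to exhibit one parameter value for each property. That value may be unstable and may have zero weights.

Assume (P1), which follows from (P2). At each hidden node, keep one outgoing edge on a shortest path to the sensors. Give these edges weight one and all others weight zero. Choose the $S_i$ so that their $N$ roots are distinct. Then $\chi=\prod_i S_i$.

At a root $\rho$ of $S_k$, the kernel of $M(\rho)$ is spanned by a vector with $x_k=1$, supported on the retained path from $k$. Its entry at the sensor is $\prod_j S_j(\rho)^{-1}\ne0$, where $j$ runs over the other nodes of the path. This proves (A1).

Assume (P2), and let $j\ne k$. No single node $v$ meets all paths from $\{j,k\}$ to the sensors, counting paths of length zero. Indeed, one of $j,k$ differs from $v$, and that node is a sensor or has two paths as in (P2). By Menger's theorem, there are vertex-disjoint paths from $j$ and $k$ to the sensors. Keep only their edges. The $2\times2$ submatrix of $G$ given by their ends and by the columns $j,k$ is then diagonal and nonsingular. So $g_j\nparallel g_k$. This argument works for any node orders.

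*Proof of 2.* If a node $u$ has no path to a sensor, then $G$ does not depend on $S_u$. A small change in $S_u$ gives the required network.

In the remaining case $l=1$, (P1) holds and (P2) fails at a hidden node $j$. By the above, we may assume (A1). By Menger's theorem, some node $v\ne j$ lies on every path from $j$ to a sensor. Let $U$ be the set of nodes reachable from $j$ without meeting $v$, and let $d=|U|$. All nodes of $U$ are hidden, and every edge leaving $U$ ends at $v$. Choose $u\in U$ with $b_{vu}\ne0$.

Solving (5) for the nodes of $U$ gives

$$g_k=g_v\,\pi_k/\chi_U\qquad(k\in U),$$

where $\chi_U=\det M_{UU}$ has degree $d$ and the $\pi_k$ are real polynomials of degree less than $d$. The $\pi_k$ are linearly independent by Lemma 2.2.

Every symmetric polynomial in $s,\sigma$ of total degree less than $2d$ lies in the $\mathbb K$-span of $1,s\sigma,\dots,(s\sigma)^{d-1}$. By Lemma 3.2(a), the $d$ polynomials $[\pi_k]$ form a basis of that span. Hence there are unique real rational functions $\mu_k$ with

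$$\chi_U(s)\pi_u(\sigma)+\pi_u(s)\chi_U(\sigma)=\sum_{k\in U}\mu_k(\lambda)[\pi_k].$$

It follows that

$$[g_v+\epsilon g_u]=[g_v]+\sum_{k\in U}\big(\epsilon\mu_k(\lambda)+\epsilon^2\delta_{ku}\big)[g_k]. \tag{10}$$

Replacing every $S_i(s)$ by $S_i(s+c)$, with $c$ real, replaces $\mu_k(\lambda)$ by $\mu_k(\lambda+2c)$. Only finitely many $c$ put a pole on the imaginary axis. By Fubini's theorem, almost every network has no such pole.

Let $E=I+\epsilon e_ue_v'$ and $\tilde M=E^{-1}ME$. Since $M$ is $sI$ minus a constant matrix, $\tilde M$ is again a stable first-order network. As $u$ is hidden, $CE^{-1}=C$, and so $\tilde G=GE$. Thus $g_v$ becomes $g_v+\epsilon g_u$, and the other responses are unchanged. Keep $\eta$, and keep $q_k$ for $k\notin U$. For $k\in U$, put

$$\tilde q_k(t)=q_k(t)-\sum_{r\in\mathbb Z}\big(\epsilon\mu_k(\lambda_r)+\epsilon^2\delta_{ku}\big)\hat q_v(r)e^{\lambda_rt}. \tag{11}$$

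These functions are real and smooth, and they are positive for small $\epsilon$. By (10), the right side of (3) is the same for both systems for every $r$, including $r=0$. The correlation functions therefore agree (see the proof of Lemma 2.1).

Finally, $\tilde S_u=S_u+\epsilon b_{vu}$. For small $\epsilon\ne0$ this is none of the $S_i$, so the networks are inequivalent. ∎

**Remark 3.** Consider a connected bidirected graph. If $l\ge2$, as for swing equations or coupled masses, one sensor at any node generically suffices. If $l=1$, any two sensors generically suffice when the graph is 2-connected, and a tree satisfies (P2) exactly when every leaf is a sensor.

Part 1 also holds almost everywhere within the reciprocal family $b_{ij}=\kappa_{ij}/c_i$, $\kappa_{ij}=\kappa_{ji}$, which contains the grounded RC networks. To see this, give the retained edges in the proof a small weight $\epsilon$ in both directions. The sensor entries and the minors used there keep their nonzero leading terms in $\epsilon$.

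### E. Colored Inputs

Now let $p_k$ be obtained by passing $\sqrt{q_k}\,w_k$ through an unknown filter $f_k$. The filter is nonzero, real, rational, proper and stable, and may have any degree. Then (3) holds with $f_kg_k$ in place of $g_k$.

Call such a system *regular* if $n\ge2$, (A1) holds, the $g_k$ are pairwise non-parallel, the $f_kg_k$ are linearly independent, and no polynomial vector $\chi g_k$ vanishes at any point of $\mathbb C$.

**Theorem 3.4.**

1. If two regular systems with intensities exciting of every order have the same cyclic spectra, then their networks are equivalent and their filters agree up to constants.
2. Let the graph be strongly connected and satisfy (P2), with $n\ge2$. For any node orders and any fixed filters, almost every network gives a regular system.

*Proof of 1.* Lemma 3.1, used in both directions, shows that the two response spaces coincide. By Lemma 3.2(a) and Theorem 3.1, $\tilde m=m$ and, after relabeling, $\tilde f_k\tilde g_k$ is a constant multiple of $f_kg_k$. The polynomial vectors $\chi g_k$ and $\tilde\chi\tilde g_k$ are then parallel and have no zeros. So they differ by a constant factor.

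By Jacobi's complementary minor identity, the $n\times n$ minors of $\chi G$ are $\pm\chi^{n-1}$ times the maximal minors of the hidden columns of $M$. By (A1), the latter have no common zero. The monic greatest common divisor of the former is thus $\chi^{n-1}$. The same holds for the second system, and $n\ge2$, so $\tilde\chi=\chi$. Hence each $\tilde g_k$ is a constant multiple of $g_k$, and each $\tilde f_k$ of $f_k$. Lemma 2.3 finishes the proof.

*Proof of 2.* Observability and non-parallelism were shown in Theorem 3.3. Independence of the $f_kg_k$ also fails on an algebraic set. Use the network built there for (A1), with the roots of the $S_i$ avoiding the zeros and poles of the filters. In a relation $\sum_k c_kf_kg_k=0$, take a node $k$ with $c_k\ne0$ that is farthest from the sensors. Only its term has poles at the roots of $S_k$, which is impossible.

It remains to exclude zeros of $\chi g_k$. Treat the diagonal entries of $M$ as indeterminates $z_i$, along with the edge weights $b$. Each entry of $\chi g_k$ is then a polynomial of degree at most one in each $z_i$, and it does not involve $z_k$.

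Suppose that a common factor of the entries involves $z_u$, so that $u\ne k$. The quotients are then free of $z_u$. Hence $\partial g_k/\partial z_u$ is a scalar multiple of $g_k$. But

$$\partial g_k/\partial z_u=-(M^{-1})_{uk}\,g_u .$$

Here $(M^{-1})_{uk}\neq0$ by strong connectivity, and $g_u\nparallel g_k$. This is a contradiction.

The greatest common divisor of the entries thus depends only on $b$, and it is nonzero for almost every $b$. After division by it, the common zero set has codimension at least two in $(z,b)$.

Let $\theta$ be the vector of network parameters. The map $(s,\theta)\mapsto((S_i(s))_i,b)$ becomes a coordinate projection when the constant term of each $S_i$ is replaced by the coordinate $S_i(s)$. So the preimage of the zero set has complex dimension at most $\dim\theta-1$. Its projection to the parameter space lies in a proper algebraic subset, whose real points have measure zero. ∎

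### F. Number of Harmonics

Return to the inputs (2), and let the $q_k$ be trigonometric polynomials of degree at most $H$.

**Theorem 3.5.**

1. Fix a network that satisfies (A1) and (A2). If $H\ge5N^2$, conclusions 1–3 of Theorem 3.2 hold for almost every choice of the intensities.
2. If $5n^2N(H+1)<m(m-1)$, then for any such intensities, almost every network on the complete graph shares its output correlation function with an inequivalent network having the same node orders.

*Proof of 1.* We use a dimension count of the kind introduced by Sontag [16]. Excitation was needed only for (9). Consider all pairs consisting of a network with $\tilde N\le N$ for which (9) fails, and intensities $q$ for which (6) is solvable with $h=g$, $\tilde h=\tilde g$, $\lambda_*=\lambda_r$ and $\xi=\hat q(r)$ for every $r=1,\dots,H$.

These pairs form finitely many semialgebraic sets, in each of which the competing network has at most $N^2$ real parameters. Fix that network. The polynomials of Lemma 3.1 have fewer than $4N^2$ common roots. Hence more than $N^2$ of the vectors $\hat q(r)$ each satisfy a nontrivial linear equation. The set of pairs therefore has smaller dimension than the space of intensities, and its projection to that space has measure zero.

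*Proof of 2.* The correlation function of $Cx$ is determined by $\chi$ and by the right sides of (3) multiplied by $\chi(s)\chi(\lambda_r-s)$, for $0\le r\le H$. These amount to at most $5n^2N(H+1)$ real numbers, each a polynomial in the network parameters.

Near a network with distinct $S_i$, freeze the weight from each hidden node to the first sensor. This leaves at least $m(m-1)$ parameters, and different nearby values give inequivalent networks. By the constant rank theorem, the fiber of the polynomial map through almost every point has positive dimension. ∎

### G. Topology Learning Algorithm

Algorithm 1 carries out the reconstruction. It uses linear algebra and roots of univariate polynomials, with no search over graphs.

---

**Algorithm 1.** Reconstruction of a network with hidden nodes from cyclic spectra

**Input:** The cyclic spectra $\Phi_r$ and the total order $N$.
**Output:** The network, up to equivalence.

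1. Let $\Delta$ be the monic polynomial of least degree that clears all left half-plane poles of the $\Phi_r$. Let $\gamma_r$ list the coefficients of $\Delta(s)\Delta(\lambda_r-s)\Phi_r(s)$.
2. Find all polynomial rows $\omega(\lambda)$ of degree at most $N^2$ with $\omega(\lambda_r)\gamma_r=0$ for every $r\ne0$. Their common kernel over $\mathbb K$ is $\mathcal W(g)$, in the coordinates of Lemma 3.1.
3. If $n\ge2$, split $\mathcal W(g)$ into the spaces $\mathcal W_K=\operatorname{span}_{\mathbb K}\{[g_k]:k\in K\}$, one for each class $K$ of parallel responses, using (13) in the Appendix. If $n=1$, there is one class.
4. For each class, compute a basis $Y$ of $\operatorname{span}\{g_k:k\in K\}$ from (14). If $|K|=1$, this is the response up to scale. Otherwise, draw two generic constant matrices $X_1,X_2$ with $Y(s)X_iY(\sigma)'\in\mathcal W_K$. Multiplying $Y$ by the eigenvectors of $X_1X_2^{-1}$ gives the responses up to scale.
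5. Scale the responses to be real. For each $k$, solve (5) for a monic $S_k$ of least positive degree, weights $b_{ik}$ and a constant right side. Rescale the sensor responses so that these constants are coordinate vectors.

---

**Theorem 3.6.** Under the hypotheses of Theorem 3.2, Algorithm 1 returns a network equivalent to the true one, for almost every value of its generic choices.

*Proof.* See the Appendix. ∎

## IV. RESULTS

### A. First-Order Nodes

Take the graph $1\to2\leftarrow3$ used in the experiment of [3], and measure only node 2. Condition (P2) fails. Write $M=sI-A$, and compare

$$A=\begin{pmatrix}-3&0&0\\1&-1&1\\0&0&-2\end{pmatrix},\qquad \tilde A=\begin{pmatrix}-2&1&1\\1&-2&1\\0&0&-2\end{pmatrix}.$$

The topology of $A$ is a path, and that of $\tilde A$ is a triangle. Both networks have $g_1=1/((s+1)(s+3))$ and $g_3=1/((s+1)(s+2))$. Also $g_2=(s+3)g_1$ and $\tilde g_2=(s+2)g_1$, so

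$$[g_2]=[\tilde g_2]+(\lambda+5)[g_1].$$

Keep $q_2$ and $q_3$, and set $\tilde q_1=q_1+dq_2/dt+5q_2$. Whenever this is nonnegative, the two networks have the same output correlation function. No amount of excitation separates them.

### B. Second-Order Nodes

Keep the same graph and sensor, and let all $S_i$ be quadratic. The network is observable exactly when $S_1$ and $S_3$ have no common root. In that case Theorem 3.2 recovers both hidden nodes and both edge directions, and certifies that the other four possible edges are absent.

With two nodes the mechanism can be seen by hand. Let node 1 be the sensor, let $b_{12}\ne0$, and let $S_2=s^2+as+c$. Then $\chi g_1=S_2$ and $\chi g_2=b_{12}$, and Step 1 finds $\chi$. With $\sigma=\lambda_r-s$,

$$\chi(s)\chi(\sigma)\Phi_r(s)=\hat q_1(r)\big((s\sigma)^2+(a\lambda_r+a^2-2c)\,s\sigma\big)+\text{constant}.$$

Any harmonic with $\hat q_1(r)\ne0$ gives $a\lambda_r+a^2-2c$. Its imaginary part gives $a$, and its real part then gives $c$. Dividing $\chi$ by $S_2$ gives the quotient $S_1$ and the remainder $-b_{12}b_{21}$. The remainder decides whether the sensor feeds back into the hidden node.

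## V. CONCLUSIONS

Periodic noise intensities make a whole linear network identifiable from very few sensors. For nodes of order at least two, generic recovery needs only one path from each node to a sensor. For first-order nodes with real weights, two disjoint paths are necessary and sufficient. In strongly connected networks, the two-path condition also allows unknown input filters.

Three questions remain open. For fixed node orders and a fixed number of sensors, the number of harmonics needed in the worst case lies between the orders $m$ and $m^2$. For mixed node orders, (A1) and (A2) are sufficient, but an exact graph condition is not given here. Finally, no finite-sample bound is proved. Distant nodes affect the sensors weakly, and the record length needed to resolve them may be large.

## VI. APPENDIX

**Proof of Lemma 2.1.** Let $\mathsf g_k$ be the impulse response of $g_k$. It vanishes for negative times and decays exponentially. From (2),

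$$\mathbb E[y(t+\tau)y(t)']=\sum_k\int\mathsf g_k(\tau+a)\mathsf g_k(a)'q_k(t-a)\,da+\mathbb E[\eta(\tau)\eta(0)'].$$

For every $r\in\mathbb Z$, the $r$-th Fourier coefficient in $t$ of the sum is

$$\sum_k\hat q_k(r)\int\mathsf g_k(\tau+a)\mathsf g_k(a)'e^{-\lambda_ra}da .$$

Multiplying by $e^{-s\tau}$ and integrating over $\tau$ gives the right side of (3). The term from $\eta$ contributes only to $r=0$. ∎

**Proof of Theorem 3.6.**

*Step 1.* Let $\rho$ be a pole of $G$, of order $d$, and put $\zeta_k=\lim_{s\to\rho}(s-\rho)^dg_k(s)$. By stability, $g_k(\lambda_r-s)$ has no left half-plane poles. So

$$\lim_{s\to\rho}(s-\rho)^d\Phi_r(s)=\sum_k\hat q_k(r)\zeta_kg_k(\lambda_r-\rho)'.$$

If this vanished for all $r\neq0$, multiplication by $\chi(\lambda_r-\rho)$ would give a nontrivial relation (4) of degree less than $N$. Hence $\Delta$ is the least common denominator of $G$, and it divides $\chi$.

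*Step 2.* With $\Gamma$ as in Lemma 3.1, $\gamma_r=\Gamma(\lambda_r)\hat q(r)$. The entries of $\omega\Gamma$ have degree less than $N^2+N$. By excitation, the rows found are exactly those of degree at most $N^2$ with $\omega\Gamma=0$. By Cramer's rule, such rows span the left kernel of $\Gamma$ over $\mathbb K$. Their common kernel is thus the column space of $\Gamma$.

*Step 3.* Let $F_j=\sum_kP_{kj}(\lambda)[g_k]$, $j=1,\dots,m$, be the computed basis, where $P$ is unknown and invertible. For a rational vector $\nu$, let $\Psi_\nu(s,\lambda)$ have columns $F_j(s,\lambda-s)\nu(\lambda-s)$.

Choose generic points $s_i$ and vectors $c_i$, and let $\ell f:=(c_i'f(s_i))_{i=1}^m$. Since the $g_k$ are independent, $\ell G$ is invertible. For fixed $s$, as $\lambda\to\infty$,

$$\Psi_\nu=\big(G(s)+O(1/\lambda)\big)\operatorname{diag}\big((g_k'\nu)(\lambda)\big)P(\lambda). \tag{12}$$

Choose generic constant vectors $\alpha,\beta$, and put $\phi_k=g_k'\beta/g_k'\alpha$. Then $\phi_j=\phi_k$ exactly when $g_j\parallel g_k$. For any rational $\phi$, (12) gives

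$$\frac{\det\ell\Psi_{\beta-\phi\alpha}}{\det\ell\Psi_\alpha}=\big(1+O(1/\lambda)\big)\prod_k\big(\phi_k(\lambda)-\phi(\lambda)\big). \tag{13}$$

The left side is computable, and it yields the expansions of the $\phi_k$ at infinity term by term, as follows. Suppose that $\phi$ is the part of some $\phi_k$ with exponents above $d$. Substitute $\phi+c\lambda^d$ in (13). The leading coefficient in $\lambda$, as a polynomial in $c$, is a nonzero constant times $\prod_j(\phi_{j,d}-c)$. The product runs over the $\phi_j$ that begin with $\phi$, and $\phi_{j,d}$ is the coefficient of $\lambda^d$ in $\phi_j$. The roots therefore give all continuations of $\phi$.

Each $\phi_k$ is a ratio of polynomials of degree less than $N$. So one may start at $d=N$ with $\phi=0$, and the terms down to $d=-2N$ determine $\phi_k$ by Padé approximation. By Lemma 3.2(a), the kernel of the $\mathbb K$-linear map $F\mapsto F\cdot(\beta-\phi_k(\sigma)\alpha)$ on $\mathcal W(g)$ is $\mathcal W_K$, where $K$ is the class of $k$.

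*Step 4.* Form $\Psi_\alpha$ from a basis of $\mathcal W_K$, and let $\ell$ have $|K|$ components. Let $G_K$ collect the responses in the class, and put $Z=\ell G_K$. By (12),

$$Y:=\lim_{\lambda\to\infty}\Psi_\alpha(\ell\Psi_\alpha)^{-1}=G_KZ^{-1}. \tag{14}$$

Let $|K|\ge2$. By (A2) and Lemmas 2.2 and 3.2(b), the constant matrices $X$ with $Y(s)XY(\sigma)'\in\mathcal W_K$ are exactly the matrices $Z\Lambda Z'$ with $\Lambda$ diagonal. Thus $X_1X_2^{-1}=Z\Lambda_1\Lambda_2^{-1}Z^{-1}$. Generically its eigenvalues are simple, and its eigenvectors are the columns of $Z$ up to scale. This is the classical simultaneous diagonalization step [17].

*Step 5.* Suppose that $S_k$ in (5) had positive degree less than $l_k$. The left side would be strictly proper and constant, hence zero, contrary to Lemma 2.2. In degree $l_k$ the relation exists, and it is unique by the same lemma. It gives column $k$ of $D^{-1}MD$ and of $CD$, where $D$ holds the scales of the computed responses. The final rescaling makes $CD=C$. ∎
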